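# Reconstruction of a directed acyclic graph with few interventions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian directed acyclic graph (DAG) with unequal error variances cannot in general be recovered from observational data. Peng, Shen and Pan restored identifiability through additive interventions that obey a variance constraint. For $p$ variables with distinct error variances, that constraint consists of $(p-1)(p+2)/2$ equations and requires at least $p-1$ intervention variables. In this article, we show that $\lfloor p/2\rfloor$ of the equations suffice, and that no smaller number does. This holds for every DAG, all edge weights and all error variances, with two intervention variables in general position. One intervention variable is enough when its effects have distinct magnitudes. Both facts follow from a necessary and sufficient graphical condition. A second theorem has no exceptional set and strictly contains the earlier result. Statistically, we find a sharp threshold $W^*\asymp\log p$ for the number $W$ of interventions with random directions. The minimax sample size for exact reconstruction is $p^{2(1-W/W^*)+o(1)}$ below the threshold and of order $\log p$ above it. An explicit algorithm attains both rates.

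**MSC2020 subject classifications:** Primary 62H22; secondary 62C20.

**Keywords and phrases:** Causal relations, identifiability, minimax sample size, unknown intervention, variance constraint.

## 1. Introduction

Directed acyclic graphs describe causal relations among quantities such as gene expressions. These quantities are often recorded together with external variables, such as treatments or genetic variants, that shift them in an unknown way. This article asks how many external variables are needed to reconstruct the graph, and how much must be assumed about their effects.

Peng, Shen and Pan [12] studied the model $Y=AY+BX+\epsilon$, where $X$ contains $W$ intervention variables and $\epsilon$ has diagonal covariance $D$. Their Theorem 1 states that the adjacency matrix $A$ is identifiable when $BB^\top+D=\theta I$. The proof absorbs $BX$ into the error and applies the equal-variance theorem of [13]. The constraint makes the $p$ rows of $B$ mutually orthogonal, so it forces $W\ge p-1$ when the error variances are distinct.

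In the literature, other routes to identifiability use other resources. For the same model, Li, Shen and Pan [8] need no variance constraint, but every variable must have its own instrument, so $W\ge p$. The methods of [4, 9, 14, 15] can work with very few environments. They rely on changes in error variances, whereas here $X$ moves only the mean. The equal-variance condition has been relaxed to inequalities [6, 10] and to equalities within groups [18], with independent errors. Peña [11] permits dependent errors inside the components of a chain graph, hence never between a node and its ancestors. Sample sizes for equal-variance models are studied in [1, 3, 5]. To our knowledge, no earlier result covers unrestricted $(A,D)$ with a few mean-shifting interventions, each of which may act on every variable.

In this article, we drop the orthogonality requirement and obtain three results.

1. For any collection of equalities among the diagonal entries of $BB^\top+D$, Theorem 1 determines exactly which DAGs are identifiable for almost every intervention. No faithfulness or genericity is assumed of $(A,D)$. The number of equations falls from $(p-1)(p+2)/2$ to the optimal $\lfloor p/2\rfloor$. For distinct error variances, the number of intervention variables falls from $p-1$ to one.
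2. Theorem 2 gives identifiability without an exceptional set, on a class strictly larger than that of [12, Theorem 1].
3. Theorems 3 and 4 determine the trade-off between the number of random interventions and the sample size, including the exact constant in the threshold.

This article is organized as follows. Section 2 presents the model and the identifiability results, and Section 3 gives the algorithm. Section 4 states the error bounds, Section 5 contains two examples, and Section 6 discusses limitations. All proofs are in Appendix A.

## 2. Method

Let $Y=(Y_1,\dots,Y_p)^\top$ and $X=(X_1,\dots,X_W)^\top$ satisfy
$$
Y=AY+BX+\epsilon,\qquad X\sim N(0,I),\qquad \epsilon\sim N(0,D). \tag{1}
$$
Here $X$ and $\epsilon$ are independent and $D=\mathrm{Diag}(\sigma_1^2,\dots,\sigma_p^2)$ is positive definite. The graph $G$, which has an edge $k\to j$ exactly when $A_{jk}\ne0$, is acyclic. Any nonsingular covariance of $X$ reduces to the identity by a linear change of variables.

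Write $\mathrm{pa}(j)$ for the parents of $j$. A set is *ancestral* if it contains the parents of each of its members. Following [8], an edge $k\to j$ is *unmediated* if it is the only directed path from $k$ to $j$. Put $L=I-A$, and let $\tau_{jk}=(L^{-1})_{jk}$ be the total effect of $k$ on $j$. Then $\tau_{jj}=1$, and for $k\neq j$ we have $\tau_{jk}=0$ unless $k$ is an ancestor of $j$. For an unmediated edge, $\tau_{jk}=A_{jk}$.

A triple $(A,B,D)$ is *identifiable in a class* if no other member of the class gives the same distribution of $(Y,X)$. Since $A$ and this distribution determine $B$ and $D$, this is the same as identifiability of $A$.

### 2.1. Intervention models and partial variance constraints

Let $B_j$ be the $j$th row of $B$. Write $B_j=r_jU_j$, with strength $r_j=\|B_j\|$ and direction $U_j$ on the unit sphere of $\mathbb R^W$. Set $V=BB^\top+D$. The constraint of [12] is
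$$
V_{ij}=0\quad\text{and}\quad V_{ii}=V_{jj}\qquad\text{for all } i\ne j. \tag{2}
$$
We discard all equations of the first kind and keep any subset of those of the second kind. Given an undirected graph $H$ on $\{1,\dots,p\}$, let $\mathcal M_H$ be the class of all triples with
$$
r_i^2+\sigma_i^2=r_j^2+\sigma_j^2\qquad\text{for every edge }\{i,j\}\text{ of }H. \tag{3}
$$
The common values in (3) are unknown. Call a node *constrained* if it lies on an edge of $H$.

**Theorem 1 (Identifiability).** *Fix any $A$, $D$ and $r_1,\dots,r_p>0$ satisfying (3).*

*(i) If some unmediated edge of $G$ has no constrained endpoint, then $(A,B,D)$ is not identifiable in $\mathcal M_H$, whatever $W$ and $U_1,\dots,U_p$ are.*

*Suppose instead that every unmediated edge has a constrained endpoint.*

*(ii) If $W\ge2$, then $(A,B,D)$ is identifiable in $\mathcal M_H$ for almost every $(U_1,\dots,U_p)$.*

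*(iii) Let $W=1$, let $r_1,\dots,r_p$ be distinct, and fix any signs $U_j$. For $x>-\min_j r_j^2$ put $B_j(x)=U_j(r_j^2+x)^{1/2}$. Then $(A,B(x),D)$ belongs to $\mathcal M_H$, and it is identifiable there for all but finitely many $x$.*

The exceptional sets concern the intervention alone. The pair $(A,D)$ is arbitrary, and the competing triples range over all of $\mathcal M_H$. Example 1 shows that the exceptional set in (ii) can be nonempty.

**Corollary 1.** *(a) If $H$ is a matching with $\lfloor p/2\rfloor$ edges, then (ii) and (iii) apply to every DAG. Under any fewer than $\lfloor p/2\rfloor$ of the equations (2), of either kind, some DAG is identifiable for no admissible $(B,D)$.*

*(b) Let $H$ be connected, let the $\sigma_j^2$ be distinct, and let $W=1$ with $B_j=\pm(\theta-\sigma_j^2)^{1/2}$. For every $A$, the triple is identifiable in $\mathcal M_H$ for all but finitely many $\theta>\max_j\sigma_j^2$.*

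The closest precedent for Theorem 1 is due to Wu and Drton [18]. For observational models, they show that equating the variances of two independent errors fixes the parents of both nodes within a class of equivalent models. Their condition restricts $D$ and their conclusion compares whole families of distributions. Here $D$ is free, the disturbances $BX+\epsilon$ are correlated, and the conclusion holds at every $(A,D)$. A related covering condition appears for hard interventions with known targets in [2].

The exceptional set disappears when the direct effect of the intervention on a node does not oppose the effects transmitted from its ancestors.

**Theorem 2 (Identifiability without an exceptional set).** *Let $\mathcal M^+$ be the class of triples such that*
$$
V_{kk}\le V_{jj}\ \text{ for every edge }k\to j,\qquad \tau_{jk}\langle B_j,B_k\rangle\ge0\ \text{ for all }j\ne k. \tag{4}
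$$
*Every member of $\mathcal M^+$ is identifiable in $\mathcal M^+$.*

Under (2), all inequalities in (4) are equalities, so Theorem 2 contains [12, Theorem 1]. The inclusion is strict. For instance, let $A$ have nonnegative entries, let $D$ be arbitrary, and take $\theta\ge\max_j\sigma_j^2$. The single intervention $B_j=(\theta-\sigma_j^2)^{1/2}$ satisfies (4).

### 2.2. Conditional and total residual variances

The distribution of $(Y,X)$ determines two matrices,
$$
\Sigma=\mathrm{Cov}(Y\mid X)=L^{-1}DL^{-\top},\qquad \Pi=\mathrm{Cov}(Y)=L^{-1}VL^{-\top}.
$$
We fit regressions with the first and evaluate their residuals with the second. For $j\notin P$, let $w_{jP}\in\mathbb R^p$ equal $1$ at $j$, equal $-\Sigma_{PP}^{-1}\Sigma_{Pj}$ on $P$, and vanish elsewhere. It is the only vector $w$ supported on $P\cup\{j\}$ with $w_j=1$ and $(\Sigma w)_P=0$. Define
$$
t_{jP}=L^{-\top}w_{jP},\qquad s_{jP}=w_{jP}^\top\Sigma w_{jP}=t_{jP}^\top Dt_{jP},\qquad v_{jP}=w_{jP}^\top\Pi w_{jP}=t_{jP}^\top Vt_{jP}. \tag{5}
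$$
The vectors $w_{jP}$ and $t_{jP}$ depend on $(A,D)$ but not on $B$.

Given $n>W$ independent observations, let $\hat\Pi$ be the sample second-moment matrix of $Y$. Let $\hat\Sigma$ be the residual covariance matrix from least squares of $Y$ on $X$, with divisor $n-W$. Substituting these matrices gives $\hat w_{jP}$, $\hat s_{jP}$ and $\hat v_{jP}$.

## 3. Computation

In this section and the next, $H$ is connected. Thus $r_j^2+\sigma_j^2=\theta$ for all $j$, with $\theta$ unknown. The algorithm builds the graph from its roots downward, as in [1, 5]. Those methods select the smallest residual variance. That rule can fail here, because with few interventions a wrong parent set may have $v_{jP}<\theta$. We therefore estimate $\theta$ as a level shared by all nodes, and test for equality with it. The tuning parameters are $(d,b,\delta)$.

**Algorithm 1: Reconstruction by a shared variance level**

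**Step 1.** For each $j$ and each $P\not\ni j$ with $|P|\le d$, *retain* $P$ for $j$ if $\hat\Sigma_{PP}$ is invertible and $|(\hat w_{jP})_k|\ge b/2$ for all $k\in P$. The empty set is always retained.

**Step 2.** Let $\hat\theta$ be the smallest $x\in\{\hat\Pi_{11},\dots,\hat\Pi_{pp}\}$ such that every $j$ has a retained $P$ with $|\hat v_{jP}-x|\le2\delta$. Report failure if there is no such $x$. Set $S=\emptyset$.

**Step 3.** For each $j\notin S$, let $P_j$ minimize $\hat s_{jP}$ over the subsets of $S$ retained for $j$. Let $J=\{j\notin S:|\hat v_{jP_j}-\hat\theta|\le4\delta\}$. Give each $j\in J$ the parent set $P_j$, and replace $S$ by $S\cup J$.

**Step 4.** Repeat Step 3 until $S$ contains all nodes, and output the resulting graph $\hat G$. Report failure if some $J$ is empty before then.

For fixed $d$, the algorithm takes $O(n(p+W)^2+p^{d+2})$ arithmetic operations.

## 4. Theory

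This section quantifies the cost of using few interventions. The parameters $(A,D,\theta)$ are fixed first. The directions $U_1,\dots,U_p$ are then drawn independently and uniformly from the unit sphere, and are not observed. Finally, $n$ observations are drawn from (1). Probabilities refer to both the directions and the observations. In this design the diagonal equations in (2) hold exactly, while the others hold only in expectation.

Fix an integer $d\ge1$ and constants $0<\rho<1/\sqrt2$ and $M\ge2/(1-2\rho^2)$.

**Assumption A.1 (Sparsity).** Every node has at most $d$ parents.

**Assumption A.2 (Boundedness).** $\lambda_{\max}(\Sigma)\le M$, and for every $j$, $(\Sigma^{-1})_{jj}\le M$ and $M^{-1}\le r_j^2\le M$.

**Assumption B (Edge strength).** $|A_{jk}|\sigma_k\ge\rho\, r_j$ for every edge $k\to j$.

The two conditions on $\Sigma$ follow from Assumption A.2 of [12]. Assumption B compares the noise that a node inherits from a parent with the strength of the intervention on that node. The depth of the graph is unrestricted. Below, $c$ and $C$ denote positive constants that depend only on $(d,M,\rho)$ and may change from line to line.

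**Theorem 3 (Error bound).** *Suppose Assumptions A.1, A.2 and B hold, $W\ge3$ and $n\ge2W$. Run Algorithm 1 with $b=\rho/M$ and $0<\delta\le c$, and put $\ell=1+W^{-1}\log p$. Counting failure as an error,*
$$
P(\hat G\ne G)\le C\sqrt W\Big[p\delta\,(1-\rho^2+8M\delta)^{W/2}+\min\big\{\sqrt\delta,\ p(1-\rho^2)^{W/2}\big\}\Big]+\frac Cp+4p^2e^{-cn\delta^2/\ell^2}. \tag{6}
$$

Let $R(n)=\inf_{\hat G}\sup P(\hat G\ne G)$. The infimum is over all estimators, and the supremum is over all $(A,D,\theta)$ satisfying the three assumptions.

**Theorem 4 (Lower bound).** *For $p\ge2$, $W\ge3$ and $n\ge1$,*
$$
R(n)\ge\big(1-e^{-nW/8}\big)\Big[1-\exp\Big(-cp\max\big\{\sqrt{W/n}\,(1-\rho^2)^{W/2},\ e^{-Cn}\big\}\Big)\Big]. \tag{7}
$$
*The bound holds even if $\theta$ is known.*

The same factor $(1-\rho^2)^{W/2}$ governs (6) and (7). It equals $p^{-W/W^*}$, where
$$
W^*=\frac{2\log p}{\log\{1/(1-\rho^2)\}}.
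$$
Let $n^*$ be the least $n$ with $R(n)\le1/4$.

**Corollary 2 (Sharp threshold).** *Let $p\to\infty$ with $W\ge3$ and $W/W^*\to\omega\in[0,\infty)$.*

*(a) If $\omega\le1$, then $n^*=p^{2(1-\omega)+o(1)}$.*

*(b) If $\omega>1$, then $n^*\asymp\log p$.*

*(c) If $W$ is fixed, then $p^2\lesssim n^*\lesssim p^2\log^3p$.*

*The implied constants may also depend on $\omega$ in (b) and on $W$ in (c). Algorithm 1 attains all three upper bounds.*

Thus slightly more than $W^*$ random interventions give the logarithmic sample size known for equal error variances [5]. By comparison, when every $r_j$ is positive, (2) cannot hold unless $W\ge p$.

## 5. Examples

**Example 1 (An exceptional intervention).** Let $p=2$, $W\ge 2$, $\theta=2$ and $a=\rho/\sqrt{1-\rho^2}\in(0,1)$. Take the edge $1\to2$ with
$$
A_{21}=a,\qquad \sigma_1^2=r_1^2=1,\qquad \sigma_2^2=1-a^2,\qquad r_2^2=1+a^2.
$$
Then $\Sigma$ has unit diagonal and off-diagonal entry $a$, so it is unchanged when the two nodes are exchanged. Moreover $E(Y_j\mid X)=\langle m_j,X\rangle$, where $m_1=U_1$ and $m_2=aU_1+\sqrt{1+a^2}\,U_2$. With $z=\langle U_1,U_2\rangle$,
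$$
\|m_2\|^2=1+2a\sqrt{1+a^2}\,(z+\rho). \tag{8}
$$
The same distribution arises from the reversed edge $2\to1$ with weight $a$, error variances $(1-a^2,1)$ and intervention rows $(m_1-am_2,\ m_2)$. At $z=-\rho$ we have $\|m_1\|=\|m_2\|=1$, and hence $\|m_1-am_2\|^2=\|m_2-am_1\|^2=1+a^2$. The reversed model then satisfies (3) too, and identifiability fails. Theorem 4 measures how close one of $\lfloor p/2\rfloor$ such pairs comes to this angle.

**Example 2 (The interventions must be observed).** Let $p=2$, $V_{11}=V_{22}=1$, $V_{12}=y\ne0$ and $A_{21}=a$. Then $\Pi_{11}=1$, $\Pi_{12}=a+y$ and $\Pi_{22}=(a+y)^2+1-y^2$. Replacing $U_2$ by $-U_2$ and $a$ by $a+2y$ preserves both (3) and $\Pi$. So $Y$ alone does not identify $A$, and Theorem 1 cannot be proved by absorbing $BX$ into the error.

## 6. Discussion

Orthogonality of the intervention effects is what makes the constraint of [12] demand about as many interventions as variables. Once the intervention variables are used in the regressions, orthogonality is unnecessary. One or two of them identify the graph, three give a nearly quadratic sample size, and logarithmically many give a logarithmic sample size.

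Several limitations remain. Theorem 1 requires every node to be affected by the intervention, although Theorem 2 does not. Like (2), conditions (3) and (4) depend on the units of measurement. The error bound concerns Algorithm 1 with random directions, not the constrained likelihood estimator of [12]. We have not determined the sample size for $W\le2$, for $\rho\ge1/\sqrt2$, or for growing $d$.

## Appendix A: Technical details

### A.1. Regressions and orderings

Let $e_j$ be the $j$th coordinate vector. We repeatedly use the identity $\Sigma L^\top=L^{-1}D$, that is,
$$
(\Sigma L^\top e_k)_j=\sigma_k^2\tau_{jk}. \tag{9}
$$

**Lemma 1.** *Let $S$ be ancestral, $j\notin S$, $P\subseteq S$ and $t=t_{jP}$.*

*(a) $t_k=\tau_{jk}$ for $k\notin S$; in particular, $t_j=1$. If $P=S$, then $t_S=0$.*

*(b) If $\mathrm{pa}(j)\not\subseteq S$, then $t_k=A_{jk}$ for some parent $k\notin S$.*

*(c) If $\mathrm{pa}(j)\subseteq P$, then $t=e_j$, so $s_{jP}=\sigma_j^2$ and $v_{jP}=V_{jj}$.*

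*Proof.* (a) We have $t_k=\sum_u(w_{jP})_u\tau_{uk}$, and $\tau_{uk}=0$ for $u\in S$, $k\notin S$. This gives the first claim. If $P=S$, then $0=(\Sigma w_{jS})_S=(L^{-1}Dt)_S=(L^{-1})_{SS}D_{SS}t_S$. The matrix $(L^{-1})_{SS}$ is unit triangular in a topological order, so $t_S=0$.

(b) Let $k$ be the last parent of $j$ outside $S$ in a topological order. A second directed path from $k$ to $j$ would pass through a later parent of $j$. That parent is a descendant of $k$ and so lies outside $S$, a contradiction. Hence $t_k=\tau_{jk}=A_{jk}$.

(c) The vector $L^\top e_j$ is supported on $P\cup\{j\}$ and equals $1$ at $j$. By (9), $\Sigma L^\top e_j$ vanishes on $S$. Hence $w_{jP}=L^\top e_j$. □

For an ordering $\pi$ of the nodes, let $L^\pi$ be the matrix whose $j$th row is $w_{jP}^\top$, where $P$ is the set of predecessors of $j$. Put $T^\pi=L^\pi L^{-1}$, whose $j$th row is $t_{jP}^\top$. The following description by orderings is standard for observational models; see [17].

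**Lemma 2.** *The triples that give the same distribution as $(A,B,D)$ are exactly*
$$
\big(I-L^\pi,\ T^\pi B,\ T^\pi D(T^\pi)^\top\big),
$$
*as $\pi$ ranges over all orderings. The matrix $V$ of such a triple is $V^\pi=T^\pi V(T^\pi)^\top$. If $\pi$ is a topological order of $G$, then $T^\pi=I$.*

*Proof.* The last claim follows from Lemma 1(c). For any $\pi$, the normal equations show that $L^\pi\Sigma(L^\pi)^\top=T^\pi D(T^\pi)^\top$ is diagonal. So the displayed triple is of the form (1), with conditional mean $L^{-1}BX$ and conditional covariance $\Sigma$.

Conversely, let $(A',B',D')$ give the same distribution, and let $\pi$ be a topological order for $A'$. Lemma 1(c), applied to this triple, gives $I-A'=L^\pi$. Equating conditional means and covariances then gives $B'$ and $D'$. □

**Lemma 3.** *Let $t$ and $t'$ be rows $i$ and $j\ne i$ of $T^\pi$. If $t_kt_l=t'_kt'_l$ for all $k\ne l$, then $t=e_i$.*

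*Proof.* By Lemma 2, $\sum_k t_kt'_k\sigma_k^2=0$. Suppose $t$ has at least two nonzero entries. For distinct $k,l$ in its support,
$$
(t_kt'_k)(t_lt'_l)=(t_kt_l)^2>0.
$$
So the numbers $t_kt'_k$, for $k$ in the support, are nonzero and of one sign. This contradicts the vanishing of the sum.

Since $T^\pi$ is invertible, it follows that $t=\gamma e_k$ for some $k$ and $\gamma\ne0$. Let $P$ be the set of predecessors of $i$, so that $w_{iP}=\gamma L^\top e_k$. The $i$th coordinate gives $\gamma L_{ki}=1$. The normal equations and (9) give
$$
0<s_{iP}=(\Sigma w_{iP})_i=\gamma\sigma_k^2\tau_{ik}.
$$
If $k\ne i$, then $i$ is a parent of $k$ and $k$ is an ancestor of $i$, which is impossible. Thus $k=i$ and $\gamma=1$. □

### A.2. Proofs of the identifiability results

*Proof of Theorem 1.* (i) Let $k\to j$ be unmediated, with neither endpoint constrained. The ancestors of $j$ other than $k$ form an ancestral set. Listing them first, then $k$ and $j$, and then the remaining nodes, we obtain a topological order in which $k$ immediately precedes $j$.

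Let $\pi$ be this order with $k$ and $j$ exchanged. Every other node keeps its set of predecessors, so row $m$ of $T^\pi$ is $e_m^\top$ for $m\notin\{j,k\}$. Hence $V^\pi$ agrees with $V$ outside rows and columns $j,k$, and the triple given by $\pi$ lies in $\mathcal M_H$. It differs from $(A,B,D)$ because $L^\pi_{jk}=0\ne L_{jk}$.

Now suppose every unmediated edge has a constrained endpoint. We claim that if row $i$ of $T^\pi$ is $e_i^\top$ for every constrained $i$, then $T^\pi=I$.

By Lemma 2, it suffices to show that $\pi$ is a topological order. A longest directed path between the ends of an edge consists of unmediated edges. So if $\pi$ is not topological, it places $j$ before $k$ for some unmediated edge $k\to j$. There are two cases.

- If $j$ is constrained, then $0=L^\pi_{jk}=L_{jk}=-A_{jk}$.
- If $k$ is constrained, then $L^\top e_k=w_{kP}$ for a set $P$ containing $j$. By (9), $0=(\Sigma w_{kP})_j=\sigma_k^2A_{jk}$.

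Both cases contradict $A_{jk}\ne0$, which proves the claim.

Fix $\pi$ with $T^\pi\ne I$. By the claim, $H$ has an edge $\{i,j\}$ such that row $i$ of $T^\pi$ is not $e_i^\top$. Let $t$ and $t'$ be rows $i$ and $j$. The triple given by $\pi$ can belong to $\mathcal M_H$ only if
$$
F:=V^\pi_{ii}-V^\pi_{jj}=\sum_k(t_k^2-t_k'^2)V_{kk}+\sum_{k<l}\gamma_{kl}\langle B_k,B_l\rangle=0, \tag{10}
$$
where $\gamma_{kl}=2(t_kt_l-t'_kt'_l)$. These coefficients do not depend on $B$, and by Lemma 3 they are not all zero. There are finitely many orderings, so it remains to bound the zero set of one such $F$.

(ii) With the $r_k$ fixed, the first sum in (10) is constant. Take $U_k=\xi_ku$, with one unit vector $u$ and signs $\xi_k$. Then $F$ is a nonzero multilinear polynomial in $\xi$, so it does not vanish on all of $\{-1,1\}^p$. For $W\ge2$, the product of spheres is a connected analytic manifold. An analytic function on it that is not identically zero vanishes only on a null set.

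(iii) Here, for some constants $\alpha$ and $\beta$,
$$
F(x)=\alpha+\beta x+\sum_{k<l}\gamma_{kl}U_kU_l\,(r_k^2+x)^{1/2}(r_l^2+x)^{1/2}.
$$
Suppose $F$ vanishes on an interval. Continue it analytically along a loop in $\mathbb C\setminus\{-r_1^2,\dots,-r_p^2\}$ that winds once around $-r_k^2$ and around none of the other points. Since the points are distinct, this reverses the sign of the $k$th square root only. Repeating this, the identity $F=0$ holds for every choice of signs of the roots. That forces all $\gamma_{kl}$ to vanish, a contradiction.

The zero set of $F$ is semialgebraic, hence a finite union of points and intervals. It contains no interval, so it is finite. This completes the proof. □

*Proof of Corollary 1.* A matching with $\lfloor p/2\rfloor$ edges leaves at most one node unconstrained, so every edge of every DAG has a constrained endpoint. Fewer than $\lfloor p/2\rfloor$ equations from (2) leave two nodes $j,k$ unmentioned. Take the DAG whose only edge is $k\to j$. The proof of Theorem 1(i), which does not use positivity of the strengths, gives a different triple with the same distribution and the same $V$ outside rows and columns $j,k$. This proves (a). Part (b) is Theorem 1(iii) after a shift of the parameter $x$. □

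*Proof of Theorem 2.* Let $S$ be ancestral and $j\notin S$. If $\mathrm{pa}(j)\subseteq S$, then $v_{jS}=V_{jj}$ by Lemma 1(c). Otherwise put $g=t_{jS}-e_j$, which is nonzero by Lemma 1(b). Lemma 1(a), condition (4) and positive definiteness of $V$ give
$$
v_{jS}=V_{jj}+2\sum_{k\notin S\cup\{j\}}\tau_{jk}\langle B_j,B_k\rangle+g^\top Vg>V_{jj}.
$$
In this case, following parents outside $S$ leads to an ancestor $m\notin S$ of $j$ with $\mathrm{pa}(m)\subseteq S$. By (4), $v_{mS}=V_{mm}\le V_{jj}<v_{jS}$. Hence every minimizer of $v_{jS}$ over $j\notin S$ has all its parents in $S$.

Start from $S=\emptyset$ and repeatedly append the minimizer with the smallest index. The resulting ordering $\pi$ depends only on $(\Sigma,\Pi)$, and it is topological for every member of $\mathcal M^+$ with the given distribution. By Lemma 2, each such member has $A=I-L^\pi$. This completes the proof. □

### A.3. Lemmas for the error bound

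Throughout this subsection, Assumptions A.1, A.2 and B hold, $W\ge3$ and $b=\rho/M$.

Since $\sigma_k^2\le\Sigma_{kk}$ and $(\Sigma^{-1})_{kk}=\sum_jL_{jk}^2/\sigma_j^2$, we have $M^{-1}\le\sigma_k^2\le M$ and $\sum_jL_{jk}^2\le M^2$. By Assumption B, every nonzero entry of $L$ has magnitude at least $b$. The Cauchy–Schwarz inequality gives, for every vector $g$ and every $k$,
$$
g_k^2\le(\Sigma^{-1})_{kk}\,g^\top\Sigma g\le M\,g^\top\Sigma g. \tag{11}
$$
Together with $s_{jP}\le\Sigma_{jj}\le M$, these facts imply, for $|P|\le d$,
$$
\|w_{jP}\|_1\le(d+1)M,\qquad\|t_{jP}\|_\infty\le M,\qquad\max_k\sum_j|L_{jk}|\le M^2/b. \tag{12}
$$
For a fixed unit vector $u$, the variable $\langle U_j,u\rangle$ has density
$$
f_W(x)=c_W(1-x^2)^{(W-3)/2},\quad |x|<1,\qquad c_W=\frac{\Gamma(W/2)}{\sqrt\pi\,\Gamma((W-1)/2)}\asymp\sqrt W. \tag{13}
$$

Let $\mathcal P_j$ be the family of sets $P\not\ni j$ with $|P|\le d$ and $|(w_{jP})_k|\ge b/4$ for all $k\in P$. It contains $\emptyset$ and $\mathrm{pa}(j)$, and it does not depend on the directions.

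Put $\kappa=b^2/\{32(d+1)^2M^6\}$, and let $\mathcal N$ be the graph joining $u\ne v$ when $|\Sigma_{uv}|\ge\kappa$. Each row of $\Sigma$ has Euclidean norm at most $M$, so the degrees in $\mathcal N$ are at most $M^2/\kappa^2$. The use of connected sets in a thresholded covariance graph is borrowed from graphlet screening [7].

**Lemma 4.** *If $P\in\mathcal P_j$, then $P\cup\{j\}$ induces a connected subgraph of $\mathcal N$. Consequently, $P$ lies within distance $d$ of $j$ in $\mathcal N$, and $|\mathcal P_j|\le C$.*

*Proof.* Suppose the induced subgraph has a component $Q$ not containing $j$. Let $Q'$ be the rest of $P\cup\{j\}$, and let $w=w_{jP}$. By (11), the equations $(\Sigma w)_Q=0$, and (12),
$$
\frac{b^2}{16M}\le w_Q^\top\Sigma_{QQ}w_Q=-w_Q^\top\Sigma_{QQ'}w_{Q'}\le\kappa(d+1)^2M^2=\frac{b^2}{32M^4}.
$$
This is impossible. The count follows because $\mathcal N$ has bounded degrees. □

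Call $(j,P)$ *premature* if $P\in\mathcal P_j$ and $P$ is contained in an ancestral set that omits a parent of $j$. Such an ancestral set also omits $j$.

**Lemma 5.** *For a premature pair and $0<\delta\le\rho^2/(16M)$,*
$$
P(|v_{jP}-\theta|\le8\delta)\le C\sqrt W\,\delta\,(1-\rho^2+8M\delta)^{W/2},\qquad P(v_{jP}<\theta)\le C\sqrt W(1-\rho^2)^{W/2}.
$$

*Proof.* Put $t=t_{jP}$, $Z=\sum_{k\ne j}t_kB_k$ and $q=\sum_{k\ne j}t_k^2\sigma_k^2$. By Lemma 1 and Assumption B, $t_j=1$ and $q\ge\rho^2r_j^2\ge\rho^2/M\ge16\delta$.

Condition on all directions except $U_j$, which fixes $Z$. If $Z=0$, then $v_{jP}-\theta=q$ and neither event occurs. Otherwise $\zeta=-\langle U_j,Z\rangle/\|Z\|$ has density $f_W$, and
$$
v_{jP}-\theta=\|Z\|^2+q-2r_j\|Z\|\zeta.
$$
If this is at most $8\delta$, then
$$
2r_j\|Z\|\zeta\ge\|Z\|^2+q-8\delta\ge\max\big\{q/2,\ 2\|Z\|\sqrt{q-8\delta}\big\}.
$$
Hence $2r_j\|Z\|\ge q/2$ and $\zeta\ge(\rho^2-8M\delta)^{1/2}$.

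The first event therefore confines $\zeta$ to an interval of length at most $32\delta/q\le C\delta$, on which $f_W\le c_W(1-\rho^2+8M\delta)^{(W-3)/2}$. The same calculation with $\delta=0$ shows that the second event implies $\zeta\ge\rho$. Both bounds now follow from (13) and $1-\rho^2>1/2$. □

Call $x\in\mathbb R$ a *shared level* if every $j$ has some $P\in\mathcal P_j$ with $|v_{jP}-x|\le3\delta$.

**Lemma 6.** *If $p\ge C$, then with probability at least $1-C\sqrt{W\delta}$, every shared level lies within $3\delta$ of $\theta$.*

*Proof.* Let $i$ be a node without children. Since $\mathcal N$ has bounded degrees and $p\ge C$, some node $j$ is at distance greater than $2d+1$ from $i$ in $\mathcal N$. Fix $P\in\mathcal P_i\setminus\{\mathrm{pa}(i)\}$ and $P'\in\mathcal P_j$. Put $t=t_{iP}$ and $t'=t_{jP'}$.

Because $i$ has no children, $t_i=1$. The vector $L^\top(t-e_i)=w_{iP}-w_{i,\mathrm{pa}(i)}$ has magnitude at least $b/4$ at any node in the symmetric difference of $P$ and $\mathrm{pa}(i)$. By the last bound in (12), some $l\ne i$ satisfies
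$$
|t_it_l|=|t_l|\ge b^2/(4M^2).
$$

By Lemma 4, the sets $P'\cup\{j\}$ and $\mathrm{pa}(i)\cup\{i\}$ are disjoint, and no edge of $\mathcal N$ joins them. By (9), $t'_i\sigma_i^2=w_{jP'}^\top\Sigma\, w_{i,\mathrm{pa}(i)}$. So (12) gives
$$
|t'_it'_l|\le\kappa(d+1)^2M^4=b^2/(32M^2).
$$

Now write $v_{iP}-v_{jP'}=\langle U_i,Z\rangle+Z_0$, where $Z_0$ does not involve $U_i$ and
$$
Z=\sum_{m\ne i}\gamma_mU_m,\qquad\gamma_m=2(t_it_m-t'_it'_m)r_ir_m.
$$
The two preceding bounds give $|\gamma_l|\ge c$. Conditioning on all directions except $U_l$, and applying (13) to the first coordinate of $Z$, gives $P(\|Z\|\le\sqrt\delta)\le C\sqrt{W\delta}$. On $\{\|Z\|>\sqrt\delta\}$, the conditional density of $\langle U_i,Z\rangle$ given the other directions is at most $C\sqrt{W/\delta}$. Hence
$$
P(|v_{iP}-v_{jP'}|\le6\delta)\le C\sqrt{W\delta}.
$$

By Lemma 4, there are at most $C$ pairs $(P,P')$. Outside the union of these events, a shared level can only use the set $\mathrm{pa}(i)$ at node $i$. Since $v_{i,\mathrm{pa}(i)}=\theta$, the result follows. □

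**Lemma 7.** *Let $n\ge2W$ and $0<\delta\le1$. With probability at least $1-p^{-1}-4p^2\exp(-cn\delta^2/\ell^2)$, for all $j$ and all $P\not\ni j$ with $|P|\le d$, the matrix $\hat\Sigma_{PP}$ is invertible and*
$$
\|\hat w_{jP}-w_{jP}\|_\infty\le\delta,\qquad|\hat s_{jP}-s_{jP}|\le\delta,\qquad|\hat v_{jP}-v_{jP}|\le\delta. \tag{14}
$$

*Proof.* We first bound the random variances $\Pi_{jj}=\Sigma_{jj}+\|Z\|^2$, where $Z=\sum_k\tau_{jk}r_kU_k$. Note that $\sum_k\tau_{jk}^2r_k^2\le M^2\Sigma_{jj}\le M^3$.

The moment of order $2m$ of (13) is $(2m-1)!!/\{W(W+2)\cdots(W+2m-2)\}$, which is at most that of $N(0,1/W)$. Hence $Ee^{\langle u,Z\rangle}\le\exp\{M^3\|u\|^2/(2W)\}$ for every $u\in\mathbb R^W$. Take $\lambda=W/(4M^3)$ and an independent $g\sim N(0,I_W)$. Then
$$
Ee^{\lambda\|Z\|^2}=Ee^{\sqrt{2\lambda}\langle g,Z\rangle}\le Ee^{\|g\|^2/4}=2^{W/2}.
$$
Markov's inequality gives $P(\|Z\|^2>8M^3\ell)\le p^{-2}$. So $\max_j\Pi_{jj}\le C\ell$ with probability at least $1-p^{-1}$.

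Condition on such directions. The matrices $(n-W)\hat\Sigma$ and $n\hat\Pi$ are Wishart with scales $\Sigma$ and $\Pi$, and each has at least $n/2$ degrees of freedom. For $0<h\le1$, Bernstein's inequality for products of Gaussian variables shows that
$$
\max_{u,v}|\hat\Sigma_{uv}-\Sigma_{uv}|\le Mh,\qquad\max_{u,v}|\hat\Pi_{uv}-\Pi_{uv}|\le C\ell h
$$
with probability at least $1-4p^2e^{-cnh^2}$.

By (11), $\lambda_{\min}(\Sigma_{PP})\ge1/(Md)$. For $h\le c$, it follows that $\hat\Sigma_{PP}$ is invertible and $\|\hat w_{jP}-w_{jP}\|_1\le Ch$. With (12), this gives $|\hat s_{jP}-s_{jP}|\le Ch$ and $|\hat v_{jP}-v_{jP}|\le C\ell h$. Take $h=c\delta/\ell$. □

### A.4. Proofs of the error bounds

*Proof of Theorem 3.* The term $C/p$ makes (6) trivial for bounded $p$, so we may assume that Lemma 6 applies. Take $\delta\le b^2/(64M)$, which also gives $\delta\le b/4$ and $\delta\le\rho^2/(16M)$. Consider three events:

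- $E_1$: the conclusion of Lemma 7 holds.
- $E_2$: $|v_{jP}-\theta|>8\delta$ for every premature pair.
- $E_3$: either $\min_i\Pi_{ii}\ge\theta$, or every shared level lies within $3\delta$ of $\theta$.

By Lemma 4, there are at most $Cp$ premature pairs, and they do not depend on the directions. So Lemma 5 bounds $P(E_2^c)$ by the first term of (6). Next, $\Pi_{ii}=v_{i\emptyset}$ equals $\theta$ when $i$ is a root, and $(i,\emptyset)$ is premature otherwise. So Lemmas 5 and 6 bound $P(E_3^c)$ by the term containing the minimum. Lemma 7 accounts for the last two terms.

It remains to show that $\hat G=G$ on $E_1\cap E_2\cap E_3$. By (14), $\mathrm{pa}(j)$ is retained for $j$, and every set retained for $j$ belongs to $\mathcal P_j$.

For a root $i$, the value $\hat\Pi_{ii}$ lies within $\delta$ of $\theta$, as does every $\hat v_{j,\mathrm{pa}(j)}$. So $\hat\theta$ exists and $\hat\theta\le\theta+\delta$. By (14), $\hat\theta$ is a shared level and $\hat\theta\ge\min_i\Pi_{ii}-\delta$. Either alternative in $E_3$ therefore gives $|\hat\theta-\theta|\le3\delta$.

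Suppose that $S$ is ancestral at the start of Step 3, and let $j\notin S$.

If $\mathrm{pa}(j)\not\subseteq S$, then $(j,P_j)$ is premature. By $E_2$, $|\hat v_{jP_j}-\hat\theta|>8\delta-\delta-3\delta=4\delta$. Hence $j\notin J$.

If $\mathrm{pa}(j)\subseteq S$, let $P\subseteq S$ be a retained set other than $\mathrm{pa}(j)$. The vector $g=w_{jP}-L^\top e_j$ is supported on $S$ and has an entry of magnitude at least $b/4$. By (9), $g^\top\Sigma L^\top e_j=0$. So (11) gives
$$
s_{jP}=\sigma_j^2+g^\top\Sigma g\ge s_{j,\mathrm{pa}(j)}+\frac{b^2}{16M}>s_{j,\mathrm{pa}(j)}+2\delta.
$$
Hence $P_j=\mathrm{pa}(j)$ and $|\hat v_{jP_j}-\hat\theta|\le4\delta$, so $j\in J$.

Thus Step 3 adds exactly the nodes whose parents all lie in $S$, each with its correct parent set. There is at least one such node, and the enlarged set is ancestral. Induction completes the proof. □

*Proof of Theorem 4.* Split the nodes into $\lfloor p/2\rfloor$ pairs. On each pair, independently and with equal probabilities, place either the model of Example 1 or the same model with its two labels exchanged. If $p$ is odd, let the remaining node be isolated with $\sigma^2=r^2=1$.

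Every resulting model has $\theta=2$ and satisfies the three assumptions. Indeed, $\lambda_{\max}(\Sigma)\le2$, $(\Sigma^{-1})_{jj}\le(1-a^2)^{-1}\le M$, $1\le r_j^2\le2$, and Assumption B holds with equality. So $R(n)$ is at least the Bayes error under this prior.

Let $x_1,\dots,x_n$ be the observed values of $X$. By Chernoff's bound, $\sum_i\|x_i\|^2\le2nW$ with probability at least $1-e^{-nW/8}$. Condition on such values. The pairs are then independent. The conditional Bayes error is therefore $1-(1-\beta)^{\lfloor p/2\rfloor}$, where $\beta$ is the Bayes error for the orientation of one pair.

For one pair, let $Q_z$ and $Q'_z$ be the laws of the responses under the two orientations, given $\langle U_1,U_2\rangle=z$. Under both orientations $z$ has density $f_W$, so
$$
\beta\ge\frac12\int f_W(z)\Big\{\int\min(dQ_z,dQ'_z)\Big\}dz. \tag{15}
$$

In the notation of Example 1, put $\lambda=\|m_2\|>0$, $u=m_1$ and $u'=m_2/\lambda$. Both $\lambda$ and $\langle u,u'\rangle$ are functions of $z$. By (8),
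$$
|\lambda-1|\le|\lambda^2-1|\le3|z+\rho|.
$$
Given $z$, the law of $(u,u')$ is invariant under the orthogonal group. This group acts transitively on pairs of unit vectors with a fixed inner product. Hence $(u,u')$ is exchangeable, and each of its components is uniform on the sphere.

Under the first orientation, the coefficient vectors of $X$ are $(u,\lambda u')$. Under the second they are $(\lambda u',u)$, which has the same conditional law as $(\lambda u,u')$. The conditional covariance is the same under both orientations, and its smallest eigenvalue is $1-a$. Joint convexity of the Kullback–Leibler divergence now gives
$$
\mathrm{KL}(Q_z,Q'_z)\le\frac{(\lambda-1)^2}{2(1-a)}\sum_{i=1}^nE\big\{\langle u,x_i\rangle^2+\langle u',x_i\rangle^2\,\big|\,z\big\}\le\frac{18\,n(z+\rho)^2}{1-a}.
$$

The Bretagnolle–Huber inequality [16, Lemma 2.6] states that $\int\min(dQ,dQ')\ge\frac12\exp\{-\mathrm{KL}(Q,Q')\}$. With (15), it yields
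$$
\beta\ge\frac14\int f_W(z)\,e^{-Cn(z+\rho)^2}dz.
$$
Since $|z+\rho|\le2$, we have $\beta\ge\frac14e^{-4Cn}$. Alternatively, restrict the integral to $[-\rho,-\rho+\rho/\sqrt n]$, where $f_W\ge f_W(\rho)$. This gives $\beta\ge c\sqrt{W/n}\,(1-\rho^2)^{W/2}$. The inequality $(1-\beta)^{\lfloor p/2\rfloor}\le e^{-\beta p/3}$ then gives (7). This completes the proof. □

*Proof of Corollary 2.* We have $(1-\rho^2)^{W/2}=p^{-\omega+o(1)}$, and both $W$ and $\ell$ are $O(\log p)$.

For the lower bounds, the first factor in (7) is at least $1-e^{-3/8}>0.3$. It therefore suffices that the second factor exceed $0.9$. For large $p$, this holds in each of the following ranges:

- $n\le p^{2(1-\omega)-\gamma}$, for any fixed $\gamma>0$;
- $n\le c\log p$;
- $n$ at most a small multiple of $p^2$, when $W$ is fixed.

For the upper bound in (a), fix $\gamma>0$ and take $\delta=p^{-(1-\omega)-\gamma}$ and $n=\lceil p^{2(1-\omega)+3\gamma}\rceil$. Since $W\delta\to0$, the first term of (6) is $p^{-\gamma+o(1)}$. Also $W\delta\to0$ controls the term with the minimum, and $n\delta^2\ge p^\gamma$ controls the last term. So (6) tends to zero, and $\gamma$ was arbitrary.

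For (b), choose a constant $\delta$ so small that $p(1-\rho^2+8M\delta)^{W/2}$ decays as a power of $p$. This is possible because $\omega>1$. Now $\ell$ is bounded, so (6) tends to zero when $n$ is a sufficiently large multiple of $\log p$.

For (c), take $\delta$ to be a sufficiently small multiple of $1/p$, and $n$ a sufficiently large multiple of $p^2\log^3p$. Then (6) is below $1/4$ for large $p$. This completes the proof. □
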